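\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BV}{\mathrm{BV}^{(2)}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\NN}{\mathcal{N}}
\def\V#1{{\boldsymbol{#1}}}

\title{Deep Neural Networks with Trainable Activations: The Exchange Rate Between Neurons and Activation Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far complex trainable activations can compensate for a small architecture. We consider networks with $N$ neurons and any depth whose weights and second-order bounded-variation activation norms are at most $K$. For targets of smoothness $r$ in $d\geq2$ variables, we prove that the worst-case error is $K^{-\Theta(N)}$ when $r<2d$ and $K^{-2^{\Theta(N)}}$ when $2d<r<3d$. Hence, across the critical smoothness $2d$, the number of neurons that is necessary and sufficient for the accuracy $\varepsilon$ drops from the order $\log_K(1/\varepsilon)$ to the order $\log\log_K(1/\varepsilon)$. The upper bound holds for every $r>2d$ and at constant depth. We also prove that the compensation has a limit, however smooth the target. With $N$ neurons, almost every polynomial of degree $3N$ stays at a distance of at least $cK^{-A_N}$, where $A_N$ depends on $N$ only.
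\end{abstract}

\section{Introduction}

The capacity of a neural network can be raised by adding neurons or by giving each neuron a richer nonlinearity. Deep spline networks \cite{Unser,Bohra} and Kolmogorov--Arnold networks \cite{KAN} take the second route and learn their activations from the data.

If the activations are unconstrained, then the size of the architecture hardly matters. Kolmogorov's theorem represents every continuous function on a cube with a fixed number of continuous univariate functions \cite{Kolmogorov}. A fixed architecture can even reach every accuracy with a fixed activation, provided that its weights may grow \cite{Maiorov,Super,Fan}.

Training schemes do constrain these quantities. Aziznejad \emph{et al.} \cite{Aziznejad} penalize the weights together with the second-order bounded-variation ($\BV$) norm of each activation. They show that this controls the Lipschitz constant of the network and that linear-spline activations are optimal. They leave open the extent to which more complex activations can make up for a simpler architecture. In their framework, this asks for the best error that is achievable with $N$ neurons when all weights and activation norms are at most $K$.

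The results known to us do not determine this error. Universality theorems for norm-constrained networks let the architecture grow \cite{Goujon,Murari}, and the usual approximation rates concern prescribed activations \cite{Phase}. For free activations, two classical obstructions come from Hilbert's thirteenth problem (see \cite{Survey}). The first is the entropy argument of Vitushkin and Kolmogorov \cite{Vitushkin54,KT}. For $\BV$ activations, it applies only to targets of smoothness $r<2d$. The second is the counting of derivatives of Hilbert and Ostrowski \cite{Ostrowski}, which has been applied to networks in \cite{Filom,Samadi}. It requires a number of derivatives of the activations that grows with $N$, whereas the $\BV$ norm controls only two. Vitushkin and Henkin obtained obstructions for analytic targets under low regularity, but for linear superpositions with fixed inner functions \cite{VH}.

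In this paper, we treat the case in which all weights and all activations are trained. Our contributions are the following.
\begin{itemize}
\item For $r>2d$, we construct networks of constant depth whose error is $K^{-2^{cN}}$ (Theorem \ref{Thm:Upper}).
\item We prove that no network, of any depth, improves on this order when $2d<r<3d$, and that $2d$ is the exact threshold (Theorem \ref{Thm:Main}).
\item We prove that a fixed architecture achieves only a power rate in $K$, even for polynomial targets (Theorem \ref{Thm:Saturation}).
\end{itemize}

Section \ref{Sec:Prelim} fixes the notation. Sections \ref{Sec:Upper} and \ref{Sec:Lower} present the construction and its optimality, and Section \ref{Sec:Saturation} deals with very smooth targets. All proofs are in the Appendix.

\section{Preliminaries}\label{Sec:Prelim}

As in \cite{Aziznejad}, we measure an activation $\sigma:\R\to\R$ by
\[
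\|\sigma\|_{\BV}=\TV(\sigma)+|\sigma(0)|+|\sigma(1)|,
\]
where $\TV(\sigma)$ is the total variation of $\sigma'$. This norm dominates the Lipschitz constant of $\sigma$ \cite[Prop.~1]{Aziznejad}.

Let $d\geq2$ and $\Omega=[0,1]^d$. A network with $N$ neurons computes $F=u_{N+1}$, where
\begin{equation}\label{Eq:Net}
u_i(\V x)=\V a_i^T\V x+\sum_{j<i}w_{ij}\,\sigma_j(u_j(\V x)),\qquad i=1,\ldots,N+1.
\end{equation}
This covers all feedforward architectures, with or without skip connections. Biases are absorbed in the activations. For $K\geq2$, we denote by $\NN(N,K)$ the set of networks for which $\|\V a_i\|_\infty$, $|w_{ij}|$, and $\|\sigma_j\|_{\BV}$ are all at most $K$. Linear interpolation of an activation at nodes that include $0$ and $1$ does not increase its norm. Hence, none of the approximation errors below changes if only linear splines are allowed.

For $r>0$, let $\mathcal F_r$ be the unit H\"older ball of order $r$ on $\Omega$. Its elements have derivatives of order at most $\lceil r\rceil-1$ bounded by $1$, and those of top order are H\"older-continuous with exponent $r+1-\lceil r\rceil$ and constant $1$. We study
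\[
E_r(N,K)=\sup_{f\in\mathcal F_r}\ \inf_{F\in\NN(N,K)}\|f-F\|_{L_\infty(\Omega)}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $r$.

For a layered network $F=\V\sigma_L\circ\mathbf W_L\circ\cdots\circ\V\sigma_1\circ\mathbf W_1$, the Lipschitz bound of \cite[Prop.~3]{Aziznejad} is
\[
C_E=\prod_{l=1}^L\|\mathbf W_l\|_F\,\|\V\sigma_l\|_{\BV,1},
\]
where $\|\V\sigma_l\|_{\BV,1}$ is the sum of the activation norms in layer $l$. By Proposition \ref{Prop:Certificate}, our lower bounds also apply when the budget $K$ is imposed on $C_E$.

\begin{proposition}\label{Prop:Certificate}
A layered network $F$ with $N$ neurons belongs to $\NN(N+1,K)$ for $K=\max(2,C_E,|F(\V 0)|)$.
\end{proposition}

The proof is given in Appendix \ref{App:Basic}.

\section{Networks with Few Neurons}\label{Sec:Upper}

Let $B$ be the cardinal B-spline of order $k\geq3$, with support $[0,k]$. For a mesh size $\delta$, we set $B_j(x)=B\big((x+1)/(3\delta)-j\big)$. Our building block computes a multivariate spline exactly, with a number of neurons that is independent of the mesh.

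\begin{proposition}\label{Prop:Block}
For all $d,k,m$, there are $N_1$ and $c_1>0$ with the following property. Let $b\geq3k$ be an integer, $\delta=b^{-m}$, and $|c_{\V j}|\leq c_1\delta^{2d}b^{-2}$. Then
\[
g(\V x)=\sum_{\V j\in\{0,\ldots,b^m-1\}^d}c_{\V j}\prod_{\ell=1}^dB_{j_\ell}(x_\ell)
\]
is computed by a network with two hidden layers and $N_1$ neurons whose weights and activation norms are at most $1$.
\end{proposition}

The proof is in Appendix \ref{App:Block}. It follows Kolmogorov's idea of giving each cell a scalar address, here by the familiar interleaving of digits (see \cite{SH}). The address is meaningless between the cells, but a polarization identity makes its effect cancel exactly there. We then use one block per scale, with the logarithms of the scales in geometric progression (Appendix \ref{App:Upper}).

\begin{theorem}\label{Thm:Upper}
For every $r>0$, there are $c>0$ and $N_0$ such that $E_r(N,K)\leq K^{-cN}$ for all $N\geq N_0$ and $K\geq2$. If $r>2d$, then
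\[
E_r(N,K)\leq K^{-2^{cN}},
\]
and this is achieved by networks whose depth depends only on $d$ and $r$.
\end{theorem}

These networks have $O(N)$ nonzero weights. Taking $K=2$, we see that, for $r>2d$, the accuracy $\varepsilon$ is attained while the whole penalty of \cite{Aziznejad}, weight decay included, is $O(\log\log(1/\varepsilon))$.

\section{The Exchange Rate}\label{Sec:Lower}

For $r>2d$, a single $\BV$ activation has more metric entropy than the whole class $\mathcal F_r$. A lower bound must therefore show that the network cannot retrieve most of what its activations store.

In Proposition \ref{Prop:Block}, the coefficients are retrieved by neurons whose input is almost constant on each cell. We show that a neuron can play this role in only one range of scales. Once its input is seen to vary, there is a smaller cube on which that input has a definite slope, and the slope persists on all further subcubes. After at most $N$ such events, we reach a range of scales in which every neuron is either essentially constant or strictly sloped.

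\begin{proposition}\label{Prop:Gap}
For every integer $T\geq1$, there is an integer $\rho=\rho(d,T)\geq2$ with the following property. Let $\gamma_0\leq K^{-CN^2}$ be a power of $1/2$, where $C=C(d)$, and let $\gamma_{n+1}=\gamma_n^{\rho}$. For every network in $\NN(N,K)$ with smooth activations, there are $n\in\{0,\ldots,N\}$ and a dyadic cube $R\subset\Omega$ of side $\gamma_n$ such that each neuron $i$ is of one of two types:
\begin{enumerate}
\item \emph{active}: for some $\ell$, we have $|\partial_\ell u_i|\geq\gamma_n$ everywhere on $R$;
\item \emph{idle}: the oscillation of $u_i$ on $R$ is at most $\gamma_n^T$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{App:Gap}. Replacing the activations by splines with about $M$ knots changes a network by $O(M^{-2})$. On the cube $R$, its local averages change by only $O(M^{-3})$. This gain leads to our main result, which is proved in Appendix \ref{App:Main}.

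\begin{theorem}\label{Thm:Main}
Let $d\geq2$. There are $c,C,N_0>0$, which depend only on $d$ and $r$, such that, for all $N\geq N_0$ and $K\geq2$,
\begin{align}
K^{-CN}&\leq E_r(N,K)\leq K^{-cN},&&\text{if }0<r<2d,\label{Eq:Sub}\\
K^{-2^{CN}}&\leq E_r(N,K)\leq K^{-2^{cN}},&&\text{if }2d<r<3d.\label{Eq:Super}
\end{align}
\end{theorem}

For $\varepsilon\leq K^{-C}$, the smallest architecture that reaches the accuracy $\varepsilon$ on $\mathcal F_r$ therefore has
\[
\Theta\Big(\frac{\log(1/\varepsilon)}{\log K}\Big)\quad\text{and}\quad\Theta\Big(\log\frac{\log(1/\varepsilon)}{\log K}\Big)
\]
neurons in the two cases, respectively. The lower bound in \eqref{Eq:Sub} is an instance of the classical entropy argument. We include it to show that the threshold $2d$ is exact.

\section{Saturation of a Fixed Architecture}\label{Sec:Saturation}

Theorem \ref{Thm:Main} leaves open the possibility that a fixed architecture converges faster than any power of $K$ on smoother targets, or even represents them exactly. We now rule this out. It suffices to take $d=2$, since the restriction of a network to a coordinate plane is a network.

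For smooth activations, the chain rule reads
\begin{equation}\label{Eq:Chain}
\nabla s_{i,k}=s_{i,k+1}\nabla u_i,\qquad \nabla u_i=\V a_i+\sum_{j<i}w_{ij}s_{j,1}\nabla u_j,
\end{equation}
where $s_{i,k}=\sigma_i^{(k)}(u_i)$. It expresses each of the $9N(N+1)/2$ derivatives $\partial^{\V n}F$, $1\leq|\V n|\leq3N$, as an integer polynomial $P_{\V n}$ in the $(N+1)(N+4)/2$ weights and the $3N^2$ quantities $s_{i,k}$, $1\leq k\leq3N$. There are more polynomials than variables. Hence, there is a nonzero integer polynomial $Q_N$ with $Q_N\big((P_{\V n})_{\V n}\big)=0$. We write $Q_N[f]=Q_N\big((\partial^{\V n}f)_{\V n}\big)$.

This is the classical argument \cite{Ostrowski,Filom}: networks with smooth activations satisfy $Q_N[F]=0$. In $\NN(N,K)$, most of the derivatives involved need not exist. Nevertheless, the equation remains an obstruction, and a stable one.

\begin{theorem}\label{Thm:Saturation}
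For every $N$, there is $A_N<\infty$ with the following property. If $f\in C^\infty([0,1]^2)$ and $K\geq2$ satisfy $\|f\|_{C^{3N+1}}\leq K$ and $\|Q_N[f]\|_\infty\geq1/K$, then
\[
\|f-F\|_\infty\geq K^{-A_N}\quad\text{for all }F\in\NN(N,K).
\]
\end{theorem}

The proof is in Appendix \ref{App:Saturation}. It follows that every smooth $f$ with $Q_N[f]\not\equiv0$ is at a distance of at least $c(f,N)K^{-A_N}$ from $\NN(N,K)$ for all $K\geq2$. This has three consequences.
\begin{itemize}
\item The bound holds for almost every polynomial of degree $3N$. This degree is optimal within a factor of about three, since a bivariate polynomial of degree less than $N$ is a sum of $N$ ridge polynomials.
\item An entire function whose derivatives at the origin are algebraically independent over $\mathbb Q$ obeys the bound for every $N$. In particular, no finite network with $\BV$ activations represents it.
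\item For every $r$, we have $E_r(N,K)\geq c(r,N)K^{-A_N}$.
\end{itemize}

\section{Conclusion}

We have quantified the exchange between architecture size and activation norm. The norm $K$ sets the base of the approximation rate, and the number of neurons sets its exponent. The exponent is of order $N$ for $r<2d$, is $2^{\Theta(N)}$ for $2d<r<3d$, and is finite for every $r$. We have not determined its order at $r=2d$ or for $r\geq3d$. In the latter range, it lies between $2^{cN}$ and $A_N$, and our proof gives no explicit value of $A_N$.

\appendix

\subsection{Elementary Bounds and Proof of Proposition \ref{Prop:Certificate}}\label{App:Basic}

By mollification, each element of $\NN(N,K)$ is a uniform limit on $\Omega$ of networks in $\NN(N,2K)$ with smooth activations. Since $2K\leq K^2$, we assume that the activations are smooth in the proofs of all lower bounds.

Let $\sigma$ be smooth and let $\varphi$ be smooth on a compact interval. By Rolle's theorem, $\varphi'$ vanishes between any two solutions of $\varphi(x)=t$. Hence, $\sum_{\varphi(x)=t}|\varphi'(x)|\leq\|\varphi'\|_\infty+\TV(\varphi)$. The area formula, applied to $\int|\sigma''(\varphi)|\varphi'^2$, then gives
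\begin{equation}\label{Eq:Comp}
\TV(\sigma\circ\varphi)\leq\|\sigma'\|_\infty\TV(\varphi)+\TV(\sigma)\big(\|\varphi'\|_\infty+\TV(\varphi)\big).
\end{equation}
Related estimates appear in \cite{Neumayer}.

Let $C_0\geq1$ be the absolute constant of Lemma \ref{Lem:Coarse} below. We set $\Lambda=K^{C_dN}$, with $C_d$ so large that $\Lambda\geq16dNK$ and that the following two properties hold.

\textbf{(P1)} On $\Omega$, we have $|u_i|\leq\Lambda$ and $|\nabla u_i|\leq\Lambda$. Moreover, $\|\partial_\ell^2u_i\|_{L_1(\Omega)}\leq\Lambda$ for every $\ell$.

\textbf{(P2)} For $\V z\in[-C_0K,C_0K]^N$, the triangular system $\xi_k=\sum_{j<k}w_{kj}(z_j\xi_j+y_j)$ has the solution $\xi_k=\sum_{i<k}p_{ki}(\V z)y_i$, where the polynomials $p_{ki}$ satisfy
\[
\sum_i|p_{ki}(\V z)|\leq\Lambda,\qquad\sum_i|p_{ki}(\V z)-p_{ki}(\V z')|\leq\Lambda\|\V z-\V z'\|_\infty.
\]

Property (P1) follows by induction on $i$, with \eqref{Eq:Comp} applied on lines parallel to the axes. Property (P2) follows by expanding over the at most $2^N$ paths that end at $k$.

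We also use the following bound, which results from a change of variable in $x_\ell$. If $R\subset\Omega$ is a cube with sides parallel to the axes and $|\partial_\ell u|\geq\gamma$ on $R$, then
\begin{equation}\label{Eq:Density}
\int_R|g(u(\V x))|\,\mathrm d\V x\leq\gamma^{-1}\|g\|_{L_1}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{Prop:Certificate}]
We may assume that $C_E>0$. Let $\V h_l$ be the output of layer $l$, and let $c_l$ be the product of the first $l$ factors of $C_E$, with $c_0=1$. Replace $\mathbf W_l$ by $\mathbf W_l/\|\mathbf W_l\|_F$. Replace each activation $\sigma$ of layer $l$ by
\[
t\mapsto\big(\sigma(t_0+c_{l-1}\|\mathbf W_l\|_F\,t)-\sigma(t_0)\big)/c_l,
\]
where $t_0$ is its original input at $\V x=\V 0$. The new activation vanishes at $0$, and its Lipschitz constant and $\TV$ are at most $1$. Its norm is thus at most $2$. By induction, the new layer $l$ outputs $(\V h_l-\V h_l(\V 0))/c_l$. We multiply the final output by $C_E$ and add $F(\V 0)$ through one constant neuron.
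\end{proof}

\subsection{Proof of Proposition \ref{Prop:Block}}\label{App:Block}

\begin{proof}
In this proof, constants depend on $d,k,m$. Write $j=\sum_{i=1}^mj^{(i)}b^{m-i}$ in base $b$. The \emph{color} of $j$ is the list of its digits modulo $k+1$. There are $(k+1)^{md}$ tuples of colors, so it suffices to treat the part of $g$ in which each $j_\ell$ has a prescribed color.

If $j$ and $j'$ have the same color and first differ at digit $i$, then $|j-j'|\geq kb^{m-i}+1\geq k+b^{m-i}$. The supports of $B_j$ and $B_{j'}$ are then at a distance of at least $3b^{-i}$.

Let $H_\ell$ be the sum of the $B_j$ of the $\ell$th prescribed color. Then $0\leq H_\ell\leq1$ and $\TV(H_\ell)\leq C\delta^{-2}$. On the support of each such $B_j$, let
\[
\varphi_\ell=b^{\ell-1}\sum_{i=1}^mj^{(i)}b^{-di}.
\]
Extend $\varphi_\ell$ affinely between consecutive supports and by constants beyond them. At most $b^i$ consecutive pairs first differ at digit $i$, and $\varphi_\ell$ changes by at most $b^{-d(i-1)}$ across each of these gaps. Since $d\geq2$,
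\[
\TV(\varphi_\ell)\leq\sum_{i=1}^mb^{2i-d(i-1)}\leq mb^2.
\]

On the support of the term $\V j$, the sum $\sum_\ell\varphi_\ell(x_\ell)$ is a constant $A_{\V j}\in\delta^d\mathbb Z\cap[0,1)$. Its digits are those of $j_1,\ldots,j_d$, interleaved, so that distinct terms have distinct addresses. Define
\[
G\Big(A_{\V j}+\frac{\delta^d\tau}{2d}\Big)=c_{\V j}\frac{\tau^d}{d!},\qquad0\leq\tau\leq d.
\]
Let $G$ return affinely to $0$ at $A_{\V j}+\delta^d$ and vanish elsewhere. Then $\TV(G)\leq C\delta^{-2d}\max|c_{\V j}|$. We claim that the desired part of $g$ equals
\begin{equation}\label{Eq:Polar}
\sum_{S\subset\{1,\ldots,d\}}(-1)^{d-|S|}\,G\Big(\sum_{\ell=1}^d\varphi_\ell(x_\ell)+\frac{\delta^d}{2d}\sum_{\ell\in S}H_\ell(x_\ell)\Big).
\end{equation}
If some $H_\ell(x_\ell)$ vanishes, then the terms cancel in pairs, as required. Otherwise, $\V x$ lies in the support of one term $\V j$, and the claim is the polarization identity $\sum_S(-1)^{d-|S|}(\sum_{\ell\in S}H_\ell)^d=d!\prod_\ell H_\ell$.

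To implement \eqref{Eq:Polar}, we take $\varphi_\ell/(C'b^2)$ and $\big(\varphi_\ell+\delta^dH_\ell/(2d)\big)/(C'b^2)$ as first-layer activations. Their norms are at most $1$ if $C'$ is large. The second layer has $2^d$ neurons with the activation $G(C'b^2\,\cdot)$. Its norm is at most $Cb^2\delta^{-2d}\max|c_{\V j}|$, which is at most $1$ if $c_1$ is small. All weights lie in $\{0,\pm1\}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Upper}}\label{App:Upper}

\begin{proof}
Fix $k>\max(r,2)$ and extend $f\in\mathcal F_r$ to $\R^d$ with H\"older norm at most $C$. We use two standard facts about tensor-product splines \cite{Schumaker}. For every mesh $\delta$, there is a spline $S_\delta$ of order $k$ with $\|f-S_\delta\|_\infty\leq C\delta^r$. Moreover, the B-spline coefficients of a spline are at most $C$ times its uniform norm. When $1/\delta\geq3k$, only the indices used in Proposition \ref{Prop:Block} contribute on $\Omega$.

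The identity has norm $1$. A chain of $p$ identity neurons with weights $K$ therefore multiplies the output by $K^p$.

For the first bound, take $m=1$ and $b=\lceil K^{c'N}\rceil$. Proposition \ref{Prop:Block} applies to $K^{-p}S_{1/b}$ for some $p\leq(2d+2)c'N+C$. If $c'$ is small and $N$ is large, then $N_1+p\leq N$. The error is at most $CK^{-rc'N}$.

Now let $r>2d$, and choose $m$ such that $\theta=r/(2d+2/m)>1$. Choose powers of two with $3kK\leq b_1<6kK$ and $b_n^\theta\leq b_{n+1}<2b_n^\theta$, and set $\delta_n=b_n^{-m}$. The grids are nested. Thus, $g_1=S_{\delta_1}$ and $g_n=S_{\delta_n}-S_{\delta_{n-1}}$ are splines of mesh $\delta_1$ and $\delta_n$. For $n\geq2$, the coefficients of $g_n$ are bounded by
\[
C\delta_{n-1}^r\leq C\delta_n^{r/\theta}=C\delta_n^{2d}b_n^{-2}.
\]
Those of $g_1$ are bounded by $C$. Hence, there is $p=p(d,r)$ such that Proposition \ref{Prop:Block} applies to every $K^{-p}g_n$. We place $n$ blocks in parallel and amplify their sum. This uses $nN_1+p$ neurons, has constant depth, and leaves an error of at most $C\delta_n^r\leq CK^{-\theta^{n-1}}$. We conclude by taking $n=\lfloor(N-p)/N_1\rfloor$.
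\end{proof}

\subsection{Proof of Proposition \ref{Prop:Gap}}\label{App:Gap}

\begin{proof}
We take $\gamma_0\leq\Lambda^{-4N}$ and $\rho=7(2d+2)T$. We construct nested dyadic cubes $R_n$ of side $\gamma_n$, and sets $I_n$ of $n$ neurons that are active on $R_n$. We start with any $R_0$ and with $I_0=\emptyset$. If all neurons outside $I_n$ are idle on $R_n$, we stop. This happens at $n=N$ at the latest.

Otherwise, write $\gamma=\gamma_n$, $\tau=\gamma^T$, and $\theta=\tau^{2d+2}$, so that $\gamma_{n+1}=\theta^7$. Choose $i\notin I_n$ such that $u_i$ oscillates by more than $\tau$ on $R_n$.

\textbf{Large Gradients} By (P1), $u_i$ differs from its mean by at least $\tau/4$ on a subset of $R_n$ of measure at least $c(\tau/\Lambda)^d$. The Poincar\'e inequality gives $\int_{R_n}|\nabla u_i|\geq c\tau^{d+1}\Lambda^{-d}\geq2\theta$. Therefore, the set $Z=\{\V x\in R_n:|\nabla u_i(\V x)|\geq\theta\}$ has measure at least $\theta/\Lambda\geq\theta^2$.

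\textbf{A Calm Cube} Divide $R_n$ into dyadic cubes of side $\theta^7$. Call such a cube \emph{calm} if every $\sigma_j'(u_j)$, $j\in I_n$, oscillates by at most $\theta^3$ on it. Let $h=\sqrt d\Lambda\theta^7$. If $\V x$ lies in a cube that is not calm, then
\[
\sum_{j\in I_n}\int_{u_j(\V x)-h}^{u_j(\V x)+h}|\sigma_j''(t)|\,\mathrm dt>\theta^3.
\]
By \eqref{Eq:Density} and Markov's inequality, these points have measure at most $2NKh/(\gamma\theta^3)\leq\theta^3$. Hence, some calm cube meets $Z$. We take it as $R_{n+1}$.

\textbf{A New Active Neuron} Set $g_j=\max_{R_{n+1}}|\nabla u_j|$. Let $k$ be the smallest index outside $I_n$ such that $g_k\geq\theta\Lambda^{3(k-N)}$. It exists because $i$ qualifies. Then $g_k\geq\theta^2$, and $g_j\leq\Lambda^{-3}g_k$ for all $j<k$ outside $I_n$. Put $z_j=\sigma_j'(u_j)$ for $j\in I_n$, and $z_j=0$ otherwise. By (P2),
\[
\nabla u_k=\V a_k+\sum_{j<k,\ j\in I_n}p_{kj}(\V z)z_j\V a_j+\sum_{j<k,\ j\notin I_n}p_{kj}(\V z)\sigma_j'(u_j)\nabla u_j.
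\]
On $R_{n+1}$, the first sum oscillates by at most $\Lambda^3\theta^3\leq g_k/\Lambda$. The second sum is bounded by $g_k/\Lambda$. Thus, $\nabla u_k$ oscillates by at most $3g_k/\Lambda\leq g_k/(2\sqrt d)$. It follows that one partial derivative of $u_k$ has modulus at least $g_k/(2\sqrt d)\geq\gamma_{n+1}$ throughout $R_{n+1}$. The neurons of $I_n$ remain active, and we set $I_{n+1}=I_n\cup\{k\}$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}\label{App:Main}

The upper bounds are those of Theorem \ref{Thm:Upper}. For the lower bounds, we need three lemmas.

\begin{lemma}\label{Lem:Coarse}
Let $\sigma$ be smooth with $\|\sigma\|_{\BV}\leq K$, and let $M\geq1$ be an integer. There is a continuous function $\tilde\sigma$ that has at most $2M$ cubic pieces on $[-\Lambda,\Lambda]$, is constant on either side of this interval, and has Lipschitz constant and $\TV$ at most $C_0K$. On $[-\Lambda,\Lambda]$, the error $e^{[0]}=\tilde\sigma-\sigma$ and its successive primitives $e^{[1]},e^{[2]}$ from $-\Lambda$ satisfy
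\[
|e^{[k]}|\leq CK\Lambda^{k+1}M^{-2-k},\qquad k=0,1,2.
\]
\end{lemma}

\begin{proof}
Divide $[-\Lambda,\Lambda]$ into at most $2M$ intervals $J$ with $|J|\leq2\Lambda/M$ and $V_J=\int_J|\sigma''|\leq K/M$. Linear interpolation on $J$ has an error of at most $|J|V_J$. Add the unique cubic that vanishes at the ends of $J$ and makes the error orthogonal to $1$ and $t$ on $J$. By scaling, this cubic is $O(|J|V_J)$, and both the size and the variation of its derivative are $O(V_J)$. The two moment conditions make $e^{[1]}$ and $e^{[2]}$ vanish at all nodes. The bounds follow.
\end{proof}

Let $\mathcal C_M$ be the set of networks \eqref{Eq:Net} with weights at most $K$ whose activations are $C_0K$-Lipschitz, are bounded by $\Lambda^3$, and have the piecewise form of Lemma \ref{Lem:Coarse}. Such an activation is determined by its nodes and by its values at four equispaced points of each piece. Changing these data by $\eta$ changes the activation by at most $CK\eta$. By (P2), for $\eta\leq1/2$, the set $\mathcal C_M$ thus has a uniform $\eta$-net of cardinality at most
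\begin{equation}\label{Eq:Entropy}
\exp\big(\Lambda^CM\log(1/\eta)\big).
\end{equation}

Fix a nonzero smooth function $\psi$ with $0\leq\psi\leq1$ and compact support in $(0,1)^d$. For a power $\delta$ of $1/2$, let $\psi_{\delta,\V j}=\psi(\cdot/\delta-\V j)$. A \emph{$\delta$-test} on a dyadic cube $R$ is a sum $\chi=\sum_{\V j}\pm\psi_{\delta,\V j}$ over the cells of side $\delta$ in $R$.

\begin{lemma}\label{Lem:Weak}
Let $R$ and $\gamma=\gamma_n$ be given by Proposition \ref{Prop:Gap} for a network $F$, and let $\gamma^T\leq M^{-4}$. There is $\tilde F\in\mathcal C_M$ such that every $\delta$-test $\chi$ on $R$ satisfies
\[
\Big|\int(\tilde F-F)\chi\Big|\leq\gamma^{-C}\big(M^{-3}+\delta^{-2}M^{-4}\big),
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We write $D$ for factors of the form $\gamma^{-C}$, and recall that $\Lambda\leq1/\gamma$. Let $I$ be the set of active neurons. For $i\in I$, take $\tilde\sigma_i$ from Lemma \ref{Lem:Coarse}. For $i\notin I$, let $\tilde\sigma_i$ be constant and equal to one of the values of $\sigma_i(u_i)$ on $R$. With the original weights, this defines $\tilde F$ and its neuron inputs $\tilde u_i$. Let $e_i=\tilde\sigma_i-\sigma_i$. On $R$, we have $|e_i(u_i)|\leq DM^{-2}$ for $i\in I$, and $|e_i(u_i)|\leq DM^{-4}$ for $i\notin I$.

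Let $z_j$ be the divided difference of $\tilde\sigma_j$ between $u_j$ and $\tilde u_j$. Then $\tilde\sigma_j(\tilde u_j)-\sigma_j(u_j)=z_j(\tilde u_j-u_j)+e_j(u_j)$. Property (P2) gives $|\tilde u_j-u_j|\leq\eta$ on $R$, where $\eta=DM^{-2}$, and
\[
\tilde F-F=\sum_ip_{N+1,i}(\V z)\,e_i(u_i).
\]

Set $s_j(t)=\big(\tilde\sigma_j(t+\eta)-\tilde\sigma_j(t-\eta)\big)/(2\eta)$, and take $z_j=s_j(u_j)$ wherever $\tilde u_j=u_j$. For $j\notin I$, we have $z_j=s_j=0$. For $j\in I$, the difference $|z_j-s_j(u_j)|$ is at most the variation of $\tilde\sigma_j'$ on $[u_j-\eta,u_j+\eta]$. By \eqref{Eq:Density}, its integral over $R$ is at most $DM^{-2}$. With $P_i=p_{N+1,i}\big(s_1(u_1),\ldots,s_N(u_N)\big)$, we obtain
\begin{equation}\label{Eq:Linearized}
\Big\|\tilde F-F-\sum_{i\in I}P_i\,e_i(u_i)\Big\|_{L_1(R)}\leq DM^{-4}.
\end{equation}
Moreover, $|P_i|\leq\Lambda$. Since $\|s_j'\|_{L_1}\leq C_0K$, \eqref{Eq:Density} also gives $\|\nabla P_i\|_{L_1(R)}\leq D$.

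Fix $i\in I$ and a partial derivative $\partial$ such that $g=\partial u_i$ satisfies $|g|\geq\gamma$ on $R$. By (P1), the functions $P_i/g$ and $P_i/g^2$ are bounded by $D$, and so are the $L_1(R)$ norms of $\partial(P_i/g)$ and $\partial(P_i/g^2)$. Two integrations by parts yield
\[
\int\chi P_i\,e_i(u_i)=-\int\chi\,\partial\Big(\frac{P_i}{g}\Big)e_i^{[1]}(u_i)+\int\partial\Big(\frac{P_i\,\partial\chi}{g^2}\Big)e_i^{[2]}(u_i).
\]
The two terms are bounded by $DM^{-3}$ and $D\delta^{-2}M^{-4}$. Together with \eqref{Eq:Linearized}, this proves the lemma.
\end{proof}

The scale and the cube depend on the network. The next lemma provides one target that is hard at all candidate scales and on all candidate cubes.

\begin{lemma}\label{Lem:Count}
Let $0<\kappa\leq d/4$. Let $\delta_0>\cdots>\delta_N$ be powers of $1/2$ with $\delta_0\leq\Lambda^{-C}$, where $C=C(d,r,\kappa)$, and set $M_n=\lceil\delta_n^{2\kappa-d}\rceil$. There is $f\in\mathcal F_r$ with the following property. For every $n$, every dyadic cube $R\subset\Omega$ of volume at least $\delta_n^\kappa$, and every $\tilde F\in\mathcal C_{M_n}$, some $\delta_n$-test $\chi$ on $R$ satisfies
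\[
\int(f-\tilde F)\chi>2\delta_n^{r+3\kappa}.
\]
\end{lemma}

\begin{proof}
Let $f=\sum_n\delta_n^{r+\kappa}\sum_{\V j}\omega_{n,\V j}\psi_{\delta_n,\V j}$, with independent uniform signs $\omega_{n,\V j}$. Its H\"older norm is at most $C\sum_n\delta_n^\kappa\leq1$.

Fix $n$ and $R$, and write $\delta=\delta_n$. Let $P\geq\delta^{\kappa-d}$ be the number of cells in $R$. If the conclusion fails for $(n,R)$, then some element $G$ of a fixed $\delta^{r+3\kappa}$-net of $\mathcal C_{M_n}$ satisfies
\begin{equation}\label{Eq:Bad}
\sum_{\V j}|\langle f-G,\psi_{\delta,\V j}\rangle|\leq3\delta^{r+3\kappa},
\end{equation}
where the sum is over the cells in $R$.

Fix $G$ and condition on the signs at the other scales. The term $\V j$ in \eqref{Eq:Bad} then depends only on $\omega_{n,\V j}$. For at least one value of this sign, it is at least $\delta^{r+\kappa+d}\|\psi\|_{L_2}^2$. Under \eqref{Eq:Bad}, at most $C\delta^\kappa P\leq P/4$ terms are this large. By Hoeffding's inequality, \eqref{Eq:Bad} has probability at most $e^{-P/8}$.

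Since $M_n\leq2\delta^\kappa P$, the bound \eqref{Eq:Entropy} on the size of the net is at most $e^{P/16}$. There are at most $2\delta^{-d}$ cubes $R$. The probability of failure at scale $n$ is thus at most $2\delta^{-d}\exp(-\delta^{\kappa-d}/16)\leq\delta$. Finally, $\sum_n\delta_n<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Let $r<2d$ and $\kappa=(2d-r)/8$. By Lemma \ref{Lem:Coarse} and (P2), each network is within $\Lambda^CM_0^{-2}\leq\Lambda^C\delta_0^{r+4\kappa}$ of $\mathcal C_{M_0}$. We choose $\delta_0\geq\Lambda^{-C'}$ such that this is at most $\delta_0^{r+3\kappa}$ and Lemma \ref{Lem:Count} applies. Its target is then at a distance of at least $\delta_0^{r+3\kappa}\geq K^{-CN}$ from every network.

Let $2d<r<3d$ and $\kappa=(3d-r)/12$. Let $S$ be a large integer that depends only on $d$ and $r$. We apply Proposition \ref{Prop:Gap} with $T=4dS$ and the largest admissible $\gamma_0$. We set $\delta_n=\gamma_n^S$ and take $f$ from Lemma \ref{Lem:Count}.

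Given a network $F$, let $n$ and $R$ be as in Proposition \ref{Prop:Gap}. The volume of $R$ is $\gamma_n^d\geq\delta_n^\kappa$, and $\gamma_n^T=\delta_n^{4d}\leq M_n^{-4}$. Lemma \ref{Lem:Weak} provides $\tilde F\in\mathcal C_{M_n}$ such that, for every $\delta_n$-test $\chi$ on $R$,
\[
\Big|\int(\tilde F-F)\chi\Big|\leq\gamma_n^{-C}\big(\delta_n^{3d-6\kappa}+\delta_n^{4d-2-8\kappa}\big)\leq\delta_n^{3d-9\kappa}=\delta_n^{r+3\kappa}.
\]
Here, we used $d\geq2$ and the fact that $C$ does not depend on $S$. Lemma \ref{Lem:Count} now gives
\[
\|f-F\|_\infty\geq\delta_N^{r+3\kappa}\geq K^{-CN^2\rho^N}\geq K^{-2^{C'N}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Saturation}}\label{App:Saturation}

Suppose that the theorem fails for some $N$. Then there are sequences $K_\nu$, $f_\nu$, $F_\nu$ that satisfy its hypotheses, with smooth activations and $\|f_\nu-F_\nu\|_\infty\leq K_\nu^{-\nu}$. We omit the index $\nu$. Our plan is to construct algebraic substitutes for the uncontrolled derivatives $\sigma_i^{(k)}$ that still obey \eqref{Eq:Chain}.

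A sequence of numbers is \emph{moderate} if it is $O(K^C)$ for some $C$. It is \emph{negligible} if it is $O(K^{-C})$ for all $C$ and tends to zero. A \emph{window} consists of an infinite set of indices and, for each of them, a closed square $R\subset\Omega$ with sides parallel to the axes, such that the reciprocal of the side is moderate. A \emph{subwindow} is a window obtained by passing to a subsequence and to subsquares. A \emph{function} is a sequence of smooth functions on these squares. It is \emph{null} if its $L_1$ norm is negligible, and \emph{invertible} if its reciprocal has a moderate uniform norm. By the hypotheses on $f$, we can start from a window on which $Q_N[f]$ is invertible.

Given functions $t_1=x_1$, $t_2=x_2$, $t_3,\ldots,t_q$ with moderate uniform norms, we define the following rings.
\begin{itemize}
\item $\mathcal B_0$ and $\mathcal D_0$ consist of the functions with moderate $C^1$ and $C^2$ norms, respectively.
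\item For $\alpha\geq1$, $\mathcal B_\alpha$ consists of the functions $a(t_\alpha)$ for which $a$ has moderate uniform norm and total variation. The subring $\mathcal D_\alpha$ is obtained by requiring the same of $a'$.
\item $\mathcal R$ is the ring generated by $\mathcal B_0,\ldots,\mathcal B_q$.
\end{itemize}
We call $(t_\alpha)$ a \emph{web} if $\nabla t_\alpha\in\mathcal R^2$ and if $\det(\nabla t_\alpha,\nabla t_\beta)$ is invertible whenever $\alpha\neq\beta$. By \eqref{Eq:Density}, the elements of $\mathcal R$ then have gradients of moderate $L_1$ norm.

The \emph{$\alpha$-chart} is $(t,y)=(t_\alpha,x_1)$ for $\alpha\neq1$, and $(t,y)=(x_1,x_2)$ for $\alpha=1$. It is bi-Lipschitz with moderate constants. Its image contains a rectangle $J\times Y$ whose sides have moderate reciprocals, and the preimage of this rectangle contains a subwindow.

\begin{lemma}\label{Lem:Dichotomy}
For a web, every $g\in\mathcal R$ is null or invertible on some subwindow.
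\end{lemma}

\begin{proof}
If $g$ is not null, then there is $\theta=K^{-C}$ such that, along a subsequence, $|g|\geq2\theta$ on a set of measure at least $\theta$. Divide $R$ into squares of side $h$. For each generator of $\mathcal R$, the integral over $\V x$ of its oscillation on the square that contains $\V x$ is at most a moderate multiple of $h$. This follows from \eqref{Eq:Density}, as in Appendix \ref{App:Gap}. The same bound then holds for $g$. For a suitable $h\geq K^{-C'}$, the squares on which $g$ oscillates by more than $\theta$ have total measure less than $\theta$. On one of the other squares, $|g|\geq\theta$.
\end{proof}

The next lemma gains one derivative by integration along level curves. This device is classical for linear superpositions \cite{VH} and functional equations \cite{Jarai}.

\begin{lemma}\label{Lem:Regularity}
For a web and $\alpha\geq1$, let $\V a\in\mathcal B_\alpha^m$. Let the entries of $\V g=(g_1,\ldots,g_m)$ lie in the ring generated by $\mathcal D_0$ and the $\mathcal B_\beta$ with $\beta\notin\{0,\alpha\}$. Suppose that $\V a^T\V g-1$ is null. Then one of the following holds on some subwindow:
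\begin{enumerate}
\item[(i)] $\V h^T\V g$ is null for some $\V h\in\mathcal B_\alpha^m$ that has an entry equal to $1$;
\item[(ii)] $\V a$ differs from an element of $\mathcal D_\alpha^m$ by a null vector.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the rectangle of the $\alpha$-chart. Consider $g=c\prod_{\beta\neq\alpha}a_\beta(t_\beta)$ with $c\in\mathcal D_0$ and $a_\beta(t_\beta)\in\mathcal B_\beta$. We first show that $\Phi(t)=\int_Yg\,\mathrm dy$ defines an element of $\mathcal D_\alpha$.

The partial derivatives of each $t_\beta$ in the chart are quotients of determinants of the web. Each is therefore either identically zero or invertible, and $\partial_yt_\beta$ is invertible for $\beta\neq\alpha$. A level set of such a $t_\beta$ in the rectangle is thus a graph over an interval of $t$. Along it, every $t_\mu$ is monotone. Hence, each element of $\mathcal R$, and the reciprocal of each invertible one, has moderate variation along this graph, uniformly in the level.

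We differentiate $\Phi$ and substitute $s=t_\beta$ for $y$ in the term that contains $a_\beta'$. This gives
\[
\Phi'(t)=\int_Y(\partial_tc)\prod_{\beta\neq\alpha}a_\beta(t_\beta)\,\mathrm dy+\sum_{\beta\neq\alpha}\int\Psi_\beta(t,s)\,a_\beta'(s)\,\mathrm ds,\qquad
\Psi_\beta=\frac{c\,\partial_tt_\beta}{|\partial_yt_\beta|}\prod_{\mu\neq\alpha,\beta}a_\mu(t_\mu),
\]
where $\Psi_\beta$ is extended by zero. The first integrand is moderate and has a gradient of moderate $L_1$ norm. Each $\Psi_\beta(\cdot,s)$ has moderate size and variation, uniformly in $s$, and $\|a_\beta'\|_{L_1}$ is moderate. So $\Phi'$ has moderate size and variation, as claimed.

Consequently, $\mathbf G=\int_Y\V g\V g^T\mathrm dy$ and $\V b=\int_Y\V g\,\mathrm dy$ have entries in $\mathcal D_\alpha$, and $\mathbf G\V a-\V b$ is null. Apply Lemma \ref{Lem:Dichotomy} to the leading principal minors $\Delta_1,\ldots,\Delta_m$ of $\mathbf G$, and set $\Delta_0=1$. If all of them are invertible, then (ii) holds with $\mathbf G^{-1}\V b$.

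Otherwise, let $\Delta_j$ be the first null minor. Gram--Schmidt orthogonalization gives $\V h\in\mathcal B_\alpha^m$ with $h_j=1$ and
\[
\int_Y(\V h^T\V g)^2\,\mathrm dy=\V h^T\mathbf G\V h=\Delta_j/\Delta_{j-1}.
\]
The right-hand side has a negligible integral over the range of $t_\alpha$ on the concentric square of half the side. On that square, (i) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Saturation}]
We proceed in four steps.

\textbf{Reduction to a Web} We modify the network, with a negligible change of its output on a subwindow, so that every neuron input $u_i$ is a member $t_{\alpha(i)}$ of a web and every neuron output $v_i$ lies in $\mathcal D_{\alpha(i)}$. We start from the web $(x_1,x_2)$ and treat the neurons in order.

When neuron $i$ is reached, $\nabla u_i\in\mathcal R^2$. Apply Lemma \ref{Lem:Dichotomy} to each $\det(\nabla u_i,\nabla t_\alpha)$. If all are invertible, we add $u_i$ to the web. Otherwise, $\partial_yu_i$ is null in some $\alpha$-chart. Let $\varphi(t)$ be the mean of $u_i(t,\cdot)$ over $Y$. Since $\partial_tu_i$ is moderate and has a gradient of moderate $L_1$ norm, $\varphi(t_\alpha)\in\mathcal D_\alpha$. The difference $u_i-\varphi(t_\alpha)$ is null and has a moderate Lipschitz constant, so it is uniformly negligible. We give neuron $i$ the input $t_\alpha$ and the activation $\sigma_i\circ\varphi$. Then $v_i\in\mathcal D_\alpha$ by \eqref{Eq:Comp}. As $t_\alpha$ is a coordinate or an earlier neuron input, the network still has the form \eqref{Eq:Net}, with moderate weights.

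\textbf{Passage to Fields} We build a decreasing sequence of windows and an increasing sequence of finite sets of functions. The first set contains $\pm1$, the weights, the $t_\alpha$, the $v_i$, and the derivatives of $f$ of order at most $3N$. At each stage, we perform one of the following tasks on functions that are already present.
\begin{itemize}
\item Add a sum or a product.
\item Add the partial derivatives of an element of $\mathcal D_0$, or add $a'(t_\alpha)$ for an element $a(t_\alpha)$ of $\mathcal D_\alpha$.
\item Apply Lemma \ref{Lem:Dichotomy} to an element of some $\mathcal B_\alpha$, and add its reciprocal if it becomes invertible.
\item Apply Lemma \ref{Lem:Regularity}, if its hypotheses hold, and add the entries of the vector that it provides.
\end{itemize}
Only countably many tasks arise, so we can schedule each of them infinitely often.

Let $\mathbb A$ be the union of these sets, modulo the functions that are null on one of the windows. It is a ring in which $F=f$ and $Q_N[f]\neq0$. Let $\mathbb B_\alpha$ and $\mathbb D_\alpha$ consist of the classes of those members that lie in $\mathcal B_\alpha$ and $\mathcal D_\alpha$, respectively, on one of the windows. By the third task, they are fields of characteristic zero.

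The elements of the ring generated by $\mathcal D_0,\ldots,\mathcal D_q$ have Hessians of moderate $L_1$ norm. For $h$ at most the side of the square, we have $\|\nabla g\|_{L_1}\leq C(h^{-1}\|g\|_{L_1}+h\|\nabla^2g\|_{L_1})$. A null element of this ring thus has a null gradient. So $\nabla$ is well defined on the subring of $\mathbb A$ generated by the $\mathbb D_\alpha$. In particular, $a(t_\alpha)\mapsto a'(t_\alpha)$ is a derivation from $\mathbb D_\alpha$ to $\mathbb B_\alpha$ for $\alpha\geq1$. In characteristic zero, derivations extend to arbitrary field extensions \cite[Ch.~VIII]{Lang}. We fix any extension $\delta_\alpha:\mathbb B_\alpha\to\mathbb B_\alpha$.

\textbf{Compatibility of the Derivations} On the tensor product $\mathbb D_0\otimes\mathbb B_1\otimes\cdots\otimes\mathbb B_q$ over $\mathbb Q$, let $\pi$ be the multiplication map into $\mathbb A$. Define an additive map $\Gamma$ into $\mathbb A^2$ by
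\[
\Gamma(c\otimes a_1\otimes\cdots\otimes a_q)=\nabla c\prod_\alpha a_\alpha+c\sum_\alpha(\delta_\alpha a_\alpha)\nabla t_\alpha\prod_{\beta\neq\alpha}a_\beta.
\]
It satisfies $\Gamma(UV)=\pi(U)\Gamma(V)+\pi(V)\Gamma(U)$. We claim that $\pi(U)=0$ implies $\Gamma(U)=0$.

Take a counterexample $U=U_0+\cdots+U_m$ with the fewest elementary tensors. Each $U_k$ is invertible. Thus $m\geq1$, and we may multiply by $-U_0^{-1}$ to obtain $U_0=-1$. Write $U_k=c_k\otimes a_{1k}\otimes\cdots\otimes a_{qk}$. For each $\alpha$, Lemma \ref{Lem:Regularity} has been applied to the relation $\sum_{k\geq1}a_{\alpha k}g_k=1$, where $g_k=c_k\prod_{\beta\neq\alpha}a_{\beta k}$.

Suppose that (i) holds for some $\alpha$. Then $\pi(U_1),\ldots,\pi(U_m)$ are linearly dependent over $\mathbb B_\alpha$. After reordering, $\sum_{k\geq1}\lambda_k\pi(U_k)=0$ with $\lambda_k\in\mathbb B_\alpha$ and $\lambda_1=1$. Let $V=\sum_{k\geq1}\lambda_kU_k$, where $\lambda_k$ multiplies the factor of index $\alpha$. Both $V$ and $U-V$ lie in the kernel of $\pi$ and have at most $m$ terms. By minimality, $\Gamma(U)=0$, a contradiction.

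Hence, (ii) holds for every $\alpha$, so that all $a_{\alpha k}$ lie in $\mathbb D_\alpha$. But then $\Gamma(U)=\nabla\pi(U)=0$, again a contradiction. This proves the claim. As a result, $\Gamma$ induces a derivation $\tilde\nabla$ on the image of $\pi$. It equals $\nabla$ on every $\mathbb D_\alpha$, and $\tilde\nabla a=(\delta_\alpha a)\nabla t_\alpha$ for $a\in\mathbb B_\alpha$, $\alpha\geq1$.

\textbf{The Differential Equation} Set $s_{i,k}=\delta_{\alpha(i)}^kv_i$. These elements satisfy \eqref{Eq:Chain} with $\tilde\nabla$ in place of $\nabla$. The ring that they generate together with $\V x$ and the weights is therefore stable under both components of $\tilde\nabla$. It contains $F=f$. The derivatives of $f$ of order less than $3N$ lie in $\mathbb D_0$, where $\tilde\nabla$ is the true gradient. Repeated application of $\tilde\nabla$ to $f=F$ thus gives
\[
\partial^{\V n}f=P_{\V n}\big((\V a_i),(w_{ij}),(s_{i,k})\big)\quad\text{in }\mathbb A,\qquad1\leq|\V n|\leq3N.
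\]
It follows that $Q_N[f]=0$ in $\mathbb A$. This contradicts the invertibility of $Q_N[f]$ on the initial window.
\end{proof}

\end{document}
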